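# Inactive constraints change the limit of a nonconforming finite element method for gradient constrained optimal control on curved domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bubble enriched Morley method for a distributed elliptic optimal control problem with a pointwise constraint on the gradient of the state, with or without bounds on the control. The smooth planar domain is replaced by an inscribed polygon with sides of length about $\delta$, which carries a quasi-uniform mesh of size $h$. We assume that $\delta\to0$ and $\delta\log(1/h)\to L$, that $L<\infty$ or the domain is convex, and that a Slater condition holds. We prove that the discrete states converge to the solution of a control problem with an additional boundary cost, which we compute in closed form. For $0<L<\infty$ this cost depends on the constraints. Control bounds can change the limit while being inactive there, and on concave parts of the boundary they tighten the gradient constraint. On a convex domain the method converges to the optimal state for all such data if and only if $L=\infty$. For convex domains and $L=0$, one boundary term restores convergence.

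## 1. Introduction

Pointwise bounds on the gradient of the state are used to limit stresses and temperature gradients. Optimality conditions for such problems go back to Casas and Fernández [6]. Deckelnick, Günther and Hinze [9] and Ortner and Wollner [15] proved error estimates for discretizations of the second order state equation.

Another approach eliminates the control and discretizes a fourth order variational inequality for the state [12]. It was combined with the Morley element in [3], and applied to derivative constraints in one dimension in [4]. Porwal and Shakya [16] proposed such a method for gradient and control constraints in the plane. They use the bubble enriched Morley element of [14] and impose both constraints on cell averages, which the interpolation operator preserves.

In [16] the problem is posed on a smooth convex domain, and $\int(\Delta y)^2$ is replaced by $\int|D^2y|^2$. These integrals agree on polygons, but on smooth domains they differ by a curvature term. The approximation of the boundary is not discussed in [16]. We ask what the method computes when the domain is replaced by inscribed polygons, and whether the constraints influence the answer.

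For plates without constraints, the curvature term causes the Babuška paradox [1]. Maz'ya and Nazarov [13] found the limits of exact solutions on polygons, both for convex plates and for plates with holes. Rannacher [17] and Davini [8] studied discretizations that avoid the paradox. Bartels and Tscherner [2] gave general conditions for this on convex domains, for meshes whose boundary nodes lie on the curved boundary. Their sufficient condition excludes boundary conditions at edge midpoints, which the present element imposes. A boundary corrected mixed method was recently given in [18]. These works do not involve pointwise constraints.

We consider the problem

$$
\min\ \frac12\int_\Omega(y-y_d)^2\,dx+\frac\beta2\int_\Omega u^2\,dx \tag{1.1}
$$

subject to

$$
-\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\qquad |\nabla y|\le1,\qquad u_a\le u\le u_b . \tag{1.2}
$$

Here $\Omega\subset\mathbb R^2$ is a bounded domain with $C^\infty$ boundary $\Gamma$, $y_d\in L^2(\Omega)$ and $\beta>0$. Each control bound either belongs to $W^{1,\infty}(\mathbb R^2)$ or is absent, that is, identically infinite. We assume $u_a<u_b$.

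Let the polygons have sides of length about $\delta\to0$, let the meshes be quasi-uniform, and let $\delta\log(1/h)\to L$. Let $\kappa$ be the curvature of $\Gamma$ and put $q=e^{-2\kappa L/\pi}$. Under a Slater condition, and if $L<\infty$ or $\Omega$ is convex, Theorem 4.1 shows that the method adds a term $\frac\beta2\int_\Gamma\Phi$ to (1.1) in the limit.

- With two control bounds, $\Phi=-q\kappa(\partial_ny)^2$, and the new constraint $\sqrt q\,|\partial_ny|\le1$ appears. It is stronger than $|\nabla y|\le1$ where $\kappa<0$ and $L>0$.
- Without control bounds, $\Phi=-\frac{4q}{3+q}\kappa(\partial_ny)^2$ for small slopes. Where $1<q<9$, the gradient constraint changes this law for large slopes.
- With one control bound, the law depends on the sign of $\kappa\,\partial_ny$.

The values of the control bounds do not enter $\Phi$. Only their presence does. The reason is that energy concentrates near each vertex, on all scales between $h$ and $\delta$. In a logarithmic variable this layer solves a one-dimensional control problem, in which a control bound becomes a sign condition and the gradient constraint becomes a state constraint. To our knowledge, this dependence of the limit on the constraints is new.

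The corner functions we use are those of the classical analysis [13], and exponentially small critical scales are familiar from [7]. The framework of variational convergence follows [2, 8]. The smoothing in Lemma 2.2 adapts an idea of Brézis and Stampacchia [5]. We do not prove rates of convergence to the limit, and we do not treat graded meshes or the case $L=\infty$ on nonconvex domains.

Section 2 introduces the limit problem. Section 3 describes the discretization and collects estimates. Section 4 contains the convergence theorem and a modified method. Section 5 gives examples.

## 2. The control problem

This section defines the limit problem and establishes two of its properties.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm. Functions and their piecewise derivatives are extended by zero unless stated otherwise. The constants $c,C>0$ do not depend on $h$, $\delta$ or the vertex under consideration. The outer normal is $n$, and $\kappa\ge0$ if $\Omega$ is convex.

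Let $V=H^2(\Omega)\cap H^1_0(\Omega)$, and let $A_v=-\partial_nv$ be the inward slope of $v\in V$ on $\Gamma$. The optimal state $y^*$ minimizes

$$
J(v)=\frac\beta2\|\Delta v\|^2+\frac12\|v-y_d\|^2
\quad\text{over}\quad
\mathcal K=\{v\in V:\ |\nabla v|\le1,\ u_a\le-\Delta v\le u_b\}.
$$

By [11, Section 3.1],

$$
\|\Delta v\|^2=\|D^2v\|^2+\int_\Gamma\kappa A_v^2\qquad\forall v\in V. \tag{2.1}
$$

Fix $L\in[0,\infty]$. We assume throughout:

**(H1)** $L<\infty$, or $\Omega$ is convex.

Put $k=\kappa/\pi$ and $q=e^{-2kL}$, with $q=0$ if $L=\infty$. Define

$$
U=\{w\in\mathbb R:\ w\ge0\text{ if }u_a\text{ is finite},\ \ w\le0\text{ if }u_b\text{ is finite}\},\qquad
I(A)=[-1,1]\cap(\sqrt q\,A+U).
$$

For $x\in\Gamma$ and $|A|\le1$ with $I(A)\neq\emptyset$, let

$$
\Phi(x,A)=-\frac{4q}{3+q}\,\kappa A^2+\frac{(3+q)\kappa}{1-q}\,\operatorname{dist}\Big(\frac{4\sqrt q}{3+q}A,\ I(A)\Big)^2. \tag{2.2}
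$$

Where $q=1$, the distance vanishes and the second term is read as zero. This term is always nonnegative. For $0<L<\infty$ its coefficient extends continuously to $\kappa=0$, with value $2\pi/L$. Hence $\Phi$ is continuous on its compact domain.

The **limit problem** is to minimize

$$
J_L(v)=J(v)+\frac\beta2\int_\Gamma\Phi(x,A_v)
\quad\text{over}\quad
\mathcal K_L=\{v\in\mathcal K:\ I(A_v)\neq\emptyset\text{ a.e. on }\Gamma\}. \tag{2.3}
$$

The additional constraint says that $\sqrt qA_v\le1$ if $u_a$ is finite, and that $\sqrt qA_v\ge-1$ if $u_b$ is finite.

For $L=0$ we have $\Phi=-\kappa A^2$, and for $L=\infty$ we have $\Phi=0$. In both cases $\mathcal K_L=\mathcal K$. If $|A|\max\{1,\sqrt q\}\le1$ and $4\sqrt q|A|\le3+q$, then (2.2) reduces to

$$
\Phi=-\frac{4q}{3+q}\kappa A^2\quad\text{if }\kappa A\in U,\qquad\quad \Phi=-q\kappa A^2\quad\text{otherwise}. \tag{2.4}
$$

This covers all $|A|\le1$ when $\kappa\ge0$. With two control bounds, $\Phi=-q\kappa A^2$ on its whole domain.

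We also assume a Slater condition.

**(H2)** There is $\hat y\in W^{2,r}(\Omega)\cap H^1_0(\Omega)$, $r>2$, with $u_a\le-\Delta\hat y\le u_b$, $\max_{\bar\Omega}|\nabla\hat y|<1$ and $\max_\Gamma\sqrt q\,|A_{\hat y}|<1$.

On a convex domain the last inequality is redundant. If $u_a\le0\le u_b$, one can take $\hat y=0$. By approximating $-\Delta\hat y$ in $L^r$ with Lipschitz functions between $u_a$ and $u_b$, we may assume $\hat y\in C^2(\bar\Omega)$.

The function $\Phi$ comes from a one-dimensional control problem. A locally $H^1$ function $a$ on $[0,L]$, or on $[0,\infty)$ if $L=\infty$, is an *admissible profile* with initial value $A$ if

$$
a(0)=A,\qquad |a|\le1,\qquad a'+ka\in U. \tag{2.5}
$$

Its energy is

$$
\mathcal E(a)=\frac\pi2\int_0^L\big(3(a')^2+(a'+2ka)^2\big)\,ds .
$$

**Lemma 2.1.** *Let $x\in\Gamma$ and $|A|\le1$. Admissible profiles exist if and only if $I(A)\ne\emptyset$. In that case their least energy is*

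$$
\mathcal W(x,A):=\kappa A^2+\Phi(x,A).
$$

*It is attained by*

$$
a(s)=Ae^{-ks}+\lambda\,\frac{\sinh ks}{k}, \tag{2.6}
$$

*where $\lambda\in U$ depends continuously on $(x,A)$, and $\lambda=0$ if $L\in\{0,\infty\}$. Quotients at $k=0$ are read as limits.*

*Proof.* The case $L=0$ is trivial. Let $0<L<\infty$, and put $w=a'+ka$ and $b=a(L)$. The integrand of $\mathcal E$ equals $4w^2-4kaa'$, so

$$
\mathcal E(a)=2\pi\int_0^Lw^2\,ds-\kappa b^2+\kappa A^2,\qquad b-\sqrt qA=\int_0^Le^{-k(L-s)}w\,ds. \tag{2.7}
$$

Thus $b\in I(A)$. The Cauchy–Schwarz inequality gives

$$
\mathcal E(a)-\kappa A^2\ \ge\ \frac{4\kappa}{1-q}(b-\sqrt qA)^2-\kappa b^2
=\frac{(3+q)\kappa}{1-q}\Big(b-\frac{4\sqrt q}{3+q}A\Big)^2-\frac{4q}{3+q}\kappa A^2\ \ge\ \Phi(x,A).
$$

Conversely, let $b$ be the point of $I(A)$ nearest to $4\sqrt qA/(3+q)$, and put $\lambda=(b-\sqrt qA)k/\sinh kL\in U$. The profile (2.6) has $a(L)=b$ and $w=\lambda e^{ks}$, so equality holds throughout. Since $a''=k^2a$, the function $a^2$ is convex, and $|a|\le\max\{|A|,|b|\}\le1$.

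Let $L=\infty$, so that $\kappa\ge0$. If $\kappa>0$ and $\mathcal E(a)<\infty$, then $a\in H^1(0,\infty)$ and $a(s)\to0$ as $s\to\infty$. The first identity in (2.7) gives $\mathcal E(a)\ge\kappa A^2$, with equality for $Ae^{-ks}$. If $\kappa=0$, the constant profile has zero energy. ∎

In particular, $\mathcal W$ is nonnegative and convex in $A$. By (2.1),

$$
J_L(v)=\frac\beta2\Big(\|D^2v\|^2+\int_\Gamma\mathcal W(x,A_v)\Big)+\frac12\|v-y_d\|^2, \tag{2.8}
$$

so $J_L$ is strictly convex on the convex set $\mathcal K_L$. By dominated convergence it is also continuous there in the $H^2$ norm.

**Lemma 2.2.** *The set $\mathcal K_L\cap C^2(\bar\Omega)$ is dense in $\mathcal K_L$ in the $H^2$ norm.*

*Proof.* Let $y\in\mathcal K_L$ and $u=-\Delta y$. Let $R_\eta=(1-\eta\Delta)^{-1}$ with zero boundary values, and put $y_\eta=R_\eta y$. Then $y_\eta\in C^2(\bar\Omega)$, the function $-\Delta y_\eta=R_\eta u=(y-y_\eta)/\eta$ is Lipschitz, and $y_\eta\to y$ in $H^2$ as $\eta\to0$.

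Choose $\varrho\in C^2(\bar\Omega)$ with $\varrho\ge\operatorname{dist}(\cdot,\Gamma)$, with equality near $\Gamma$. Then $|y|\le\varrho$. Put $c_0=2\|\Delta\varrho\|_\infty$, $E=e^{-\varrho/\sqrt\eta}$ and $\bar w=\varrho+c_0\eta(1-E)$. For small $\eta$,

$$
(1-\eta\Delta)\bar w=\varrho-\eta\Delta\varrho+c_0\eta\big(1-E+E|\nabla\varrho|^2-\sqrt\eta E\Delta\varrho\big)\ge\varrho .
$$

Hence $|y_\eta|\le\bar w$, and so $|\nabla y_\eta|\le1+c_0\sqrt\eta$ on $\Gamma$. The maximum principle for the directional derivatives of $y_\eta$ extends this bound to $\Omega$.

Suppose $u_a$ is finite, and let $y^a\in V$ solve $-\Delta y^a=u_a$. We have $R_\eta u\ge R_\eta u_a$ and $R_\eta u_a\to u_a$ in $L^4$. Moreover,

$$
R_\eta(y-y^a)=y-y^a-\eta R_\eta(u-u_a)\le y-y^a,
$$

and $R_\eta y^a\to y^a$ in $W^{2,4}\subset C^1(\bar\Omega)$. It follows that $A_{y_\eta}\le A_y+o(1)$ uniformly on $\Gamma$. The reversed statements hold if $u_b$ is finite.

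Now project $R_\eta u$ pointwise onto $[u_a,u_b]$. The new control is Lipschitz and differs from $R_\eta u$ by $o(1)$ in $L^4$. Its state lies in $C^2(\bar\Omega)$ and differs from $y_\eta$ by $o(1)$ in $W^{2,4}$. This state satisfies the control bounds exactly, and the other constraints of $\mathcal K_L$ up to a uniform $o(1)$. A convex combination with $\hat y$, whose weight tends to zero slowly enough, belongs to $\mathcal K_L$. ∎

## 3. Finite element discretization

This section defines the discrete problem and prepares the analysis near a vertex.

**(H3)** Points $z_j$ divide $\Gamma$ into arcs of length $\delta+O(\delta^2)$, and $\Omega_h$ is the polygonal domain bounded by the chords of these arcs. The triangulations $\mathcal T_h$ of $\Omega_h$ are uniformly shape regular and quasi-uniform, have mesh size $h$, and contain the $z_j$ among their nodes. We consider a sequence with $\delta\to0$ and $\delta\log(1/h)\to L$.

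Then $h\le C\delta$, and $\partial\Omega_h$ lies within $C\delta^2$ of $\Gamma$. If every side of the polygon is a mesh edge, then $L=0$. Let $\omega_j=\pi-\alpha_j$ be the interior angle at $z_j$, and put $\nu_j=\pi/\omega_j=1+\varepsilon_j$. We have

$$
\alpha_j=\kappa(z_j)\delta+O(\delta^2),\qquad k_j:=\varepsilon_j/\delta=k(z_j)+O(\delta). \tag{3.1}
$$

We use the element of Nilssen, Tai and Winther [14]. Its shape functions on $T$ are $\mathbb P_2+b_T\mathbb P_1$, where $b_T$ is the cubic bubble. Its degrees of freedom are the vertex values and the edge means of $v$ and $\partial_nv$. The space $V_h\subset H^1_0(\Omega_h)$ is obtained by setting the values and the edge means of $v$ to zero on $\partial\Omega_h$. The jumps of $\nabla v_h$ have mean zero on interior edges.

Let $Q_h$ be the $L^2$ projection onto piecewise constants, and let $D_h^2$ and $\Delta_h$ act elementwise. The discrete state $y_h$ of [16] minimizes

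$$
J_h(v_h)=\frac\beta2\|D^2_hv_h\|^2+\frac12\|v_h-y_d\|^2 \tag{3.2}
$$

over

$$
\mathcal K_h=\{v_h\in V_h:\ |Q_h\nabla v_h|\le1,\ \ Q_hu_a\le-Q_h\Delta_hv_h\le Q_hu_b\}.
$$

Poincaré and inverse inequalities give

$$
\|\nabla v_h-Q_h\nabla v_h\|\le Ch\|D^2_hv_h\|,\qquad
\|\nabla v_h\|_\infty\le\|Q_h\nabla v_h\|_\infty+C\|D^2_hv_h\|. \tag{3.3}
$$

**The interpolation operator.** The degrees of freedom are bounded on $W^{2,1}(T)$. They define $\pi_h:W^{2,1}(\Omega_h)\cap H^1_0(\Omega_h)\to V_h$. As observed in [16], integration by parts gives

$$
Q_h\nabla\pi_hv=Q_h\nabla v,\qquad Q_h\Delta_h\pi_hv=Q_h\Delta v. \tag{3.4}
$$

Since $\pi_h$ reproduces quadratics, scaling gives

$$
\|D^2\pi_hv-Q_hD^2v\|_{L^2(T)}\le Ch^{-1}\|D^2v-Q_hD^2v\|_{L^1(T)}.
$$

Consequently, for any splitting $D^2v=G_0+G_1$ on $\Omega_h$ with $G_0\in L^2$,

$$
\|D^2_h\pi_hv\|\le\|G_0\|+C\|G_0-Q_hG_0\|+C\Big(\sum_Th^{-2}\|G_1\|^2_{L^1(T)}\Big)^{1/2}. \tag{3.5}
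$$

**Lemma 3.1.** *For $v_h\in V_h$ and symmetric $M\in H^1(\Omega_h)^{2\times2}$,*

$$
\Big|(D^2_hv_h,M)+(\nabla v_h,\operatorname{div}M)-\int_{\partial\Omega_h}\partial_nv_h\;n\cdot Mn\Big|\le Ch\|D^2_hv_h\|\,\|\nabla M\|. \tag{3.6}
$$

*Moreover, $\nabla v_h\in BV(\Omega_h)$. Its total variation on a set is at most $C$ times the integral of $|D^2_hv_h|$ over the $Ch$-neighborhood of that set.*

*Proof.* Integrate by parts on each triangle. On $\partial\Omega_h$ we have $\nabla v_h=\partial_nv_h\,n$. On an interior edge $e$ the jump of $\nabla v_h$ has mean zero, so the mean of $M$ may be subtracted, and trace inequalities give (3.6). The zero mean and an inverse inequality also bound the $L^1(e)$ norm of the jump by $C\int|D^2_hv_h|$, taken over the two adjacent triangles. ∎

**Coordinates near a vertex.** For small $\delta$ and $R\le3\delta/4$, the set $\Sigma_j(R)=\Omega_h\cap B_R(z_j)$ is a sector $\{0<r<R,\ 0<\theta<\omega_j\}$. We often drop the index $j$. Put

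$$
s=\delta\log(\delta/r),\qquad\text{so that}\qquad r\partial_r=-\delta\partial_s .
$$

The radius $r=h$ corresponds to $s=\delta\log(\delta/h)$, which tends to $L$.

For a function $v$ vanishing on both sides of the sector and a symmetric matrix field $H$, define the following functions of $s$:

$$
a=\frac2{\omega r}\int_0^\omega v\sin\nu\theta\,d\theta,\qquad
(X,Y,Z)=\frac{2r}{\omega\delta}\int_0^\omega\big(H_{rr}\sin\nu\theta,\ H_{r\theta}\cos\nu\theta,\ H_{\theta\theta}\sin\nu\theta\big)\,d\theta. \tag{3.7}
$$

Let $v$ be smooth and $H=D^2v$. Then $H_{rr}=v_{rr}$, $H_{r\theta}=(v_\theta/r)_r$ and $H_{\theta\theta}=v_r/r+v_{\theta\theta}/r^2$. Integration by parts in $\theta$ yields

$$
X=\delta a''-a',\qquad Y=-\nu a',\qquad Z=-a'-\frac{\nu^2-1}{\delta}\,a. \tag{3.8}
$$

On any annular part of the sector, Bessel's inequality gives

$$
\int|H|^2\,dx\ \ge\ \frac{\omega\delta}2\int(X^2+2Y^2+Z^2)\,ds. \tag{3.9}
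$$

Equality holds when $H$ is the Hessian of $r\,a(s)\sin\nu\theta$.

We need a corner expansion that is uniform as the angle tends to $\pi$.

**Lemma 3.2.** *Let $S_R=\{0<\rho<R,\ 0<\theta<\pi/\nu\}$ with $|\nu-1|\le1/10$. Let $W\in H^1(S_{3/4})$ vanish on the straight sides and satisfy $|W|+|\Delta W|\le1$. Then $W=B\rho^\nu\sin\nu\theta+W_0$, where*

$$
|B|+\|\nabla W_0\|_{L^\infty(S_{2/3})}+\|D^2W_0\|_{L^2(S_{2/3})}\le C
$$

*with an absolute constant $C$.*

*Proof.* Map the sector to a half disc by $\xi=(\rho e^{i\theta})^\nu$ and reflect oddly. The resulting function $\hat W$ is bounded and satisfies $|\Delta\hat W|\le C|\xi|^{2/\nu-2}$. The right side is bounded in $L^4$.

Interior $W^{2,4}$ estimates [10, Chapter 9] and the embedding into $C^{1,1/2}$ give $|\hat W-B\operatorname{Im}\xi|\le C|\xi|^{3/2}$ with $|B|\le C$. Hence $|W_0|\le C\rho^{5/4}$, while $|\Delta W_0|\le1$.

Now apply scaled $W^{2,4}$ estimates, up to the straight sides, on the annuli $\rho\sim2^{-i}$. On each of them they bound both $|\nabla W_0|$ and the $L^2$ norm of $D^2W_0$ by $C2^{-i/4}$. Summation finishes the proof. ∎

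## 4. Convergence analysis

In this section we identify the limit of the discrete states.

**Theorem 4.1.** *Assume (H1)–(H3). Then $\mathcal K_h\ne\emptyset$ for small $h$, and the limit problem (2.3) has a unique solution $y_L$. Moreover,*

$$
y_h\to y_L\ \text{ uniformly},\qquad J_h(y_h)\to J_L(y_L),
$$

*and $D^2_hy_h\to D^2y_L$ weakly in $L^2(\Omega)$ and strongly in $L^2_{\rm loc}(\Omega)$. The discrete controls $-\Delta_hy_h$ converge to $-\Delta y_L$ in the same two senses.*

The proof rests on a lower bound and a matching construction.

**Lemma 4.2.** *Let $v_h\in\mathcal K_h$ and $\|D^2_hv_h\|\le C$. Along a subsequence, $v_h$ converges uniformly to some $y\in\mathcal K_L$, the fields $D^2_hv_h$ converge weakly in $L^2$ to $D^2y$, and*

$$
\int_{\partial\Omega_h}\phi\,\partial_nv_h\to\int_\Gamma\phi\,\partial_ny\qquad\forall\phi\in C^\infty(\mathbb R^2), \tag{4.1}
$$

$$
\liminf\ \sum_j\|D^2_hv_h\|^2_{L^2(\Sigma_j(\delta/3))}\ \ge\ \int_\Gamma\mathcal W(x,A_y). \tag{4.2}
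$$

*Proof.* **Step 1: compactness.** By (3.3), the $v_h$ are uniformly Lipschitz on $\mathbb R^2$. A subsequence converges uniformly to a function $y$ that vanishes outside $\Omega$. Using (3.6) with $M\in C_c^\infty(\Omega)$, we obtain $y\in V$ and $D^2_hv_h\rightharpoonup D^2y$.

The fields $Q_h\nabla v_h$ and $Q_h\Delta_hv_h$ converge weakly to $\nabla y$ and $\Delta y$, so $y\in\mathcal K$. Taking $M$ to be $\phi$ times the identity in (3.6) gives (4.1). This proves the lemma for $L=0$. From now on let $L>0$.

**Step 2: the profiles.** Let $\Gamma_j\subset\Gamma$ consist of the two half arcs at $z_j$. For $x\in\Gamma_j$ and $s>2\delta$, define $a_h,X_h,Y_h,Z_h$ at $(x,s)$ by (3.7), using the vertex $z_j$, $v=v_h$ and $H=D^2_hv_h$. Set them to zero for $s\le2\delta$.

The function $a_h$ is uniformly bounded, because $|v_h|\le Cr$. The other three are bounded in $L^2(\Gamma\times(0,L))$ by (3.9). Along a further subsequence, all four converge weakly in $L^2(\Gamma\times(0,S))$ for every $S<L$. Denote the limits by $a,X,Y,Z$. The sectors $\Sigma_j(\delta/3)$ are disjoint, so (3.9) shows that the left side of (4.2) is at least

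$$
\frac\pi2\int_\Gamma\int_0^L(X^2+2Y^2+Z^2). \tag{4.3}
$$

Fix $S<L$ and put $r_S=\delta e^{-S/\delta}$. By (H3), $h/r_S\to0$.

**Step 3: the slope at scale $\delta$.** Choose a smooth nondecreasing $\zeta$ that vanishes on $(-\infty,2]$ and equals one on $[3,\infty)$. Put

$$
\bar a_j=\int a_h(z_j,s)\,\delta^{-1}\zeta'(s/\delta)\,ds .
$$

Let $\gamma_j$ be the union of the two half sides at $z_j$. Let $\mathbf m_j$ be the mean of $\nabla v_h$ over $\Sigma_j(2\delta/3)$, and let $\mathbf e_j$ be the inner normal of the side $\theta=0$. Put

$$
P_j=\delta^{-1}\|\nabla v_h-\mathbf m_j\|_{L^1(\Sigma_j(2\delta/3))}+\|\nabla v_h-\mathbf m_j\|_{L^1(\gamma_j)} .
$$

The Poincaré and trace inequalities in $BV$, together with Lemma 3.1, bound $\sum_jP_j$ by $C\int|D^2_hv_h|$ over a strip of width $C\delta$. Hence $\sum_jP_j\le C\delta^{1/2}$.

Integration by parts gives

$$
\nu a_h=\frac2\omega\int_0^\omega(\nabla v_h\cdot e_\theta)\cos\nu\theta\,d\theta .
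$$

If $\nabla v_h$ is replaced by $\mathbf m_j$, the right side becomes $\mathbf m_j\cdot\mathbf e_j+O(\delta)$. Also, $n=-\mathbf e_j+O(\delta)$ on $\gamma_j$. Therefore

$$
\Big|\delta\bar a_j+\int_{\gamma_j}\partial_nv_h\Big|\le CP_j+C\delta^2 .
$$

Together with (4.1), this shows that

$$
\sum_j\delta\,\phi(z_j)\,\bar a_j\to\int_\Gamma\phi\,A_y\qquad\text{for smooth }\phi. \tag{4.4}
$$

**Step 4: identification of $X,Y,Z$.** Let $\phi\in C_c^\infty(\Gamma\times[0,S))$ and $\phi_j(s)=\phi(z_j,s)\zeta(s/\delta)$. We apply (3.6) to $M=\sum_j(\delta/r)\phi_j(s)N(\theta)$, where $N$ is one of

$$
\sin\nu\theta\;e_r\otimes e_r,\qquad \tfrac12\cos\nu\theta\,(e_r\otimes e_\theta+e_\theta\otimes e_r),\qquad \sin\nu\theta\;e_\theta\otimes e_\theta .
$$

In each case $n\cdot Mn=0$ on $\partial\Omega_h$. Each summand is supported in $r\ge r_S$ and has gradient at most $C\delta/r^2$. Hence $h\|\nabla M\|\le C\delta^{1/2}h/r_S\to0$.

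For $v\in C_c^\infty(\Omega_h)$, the quantity $-(\nabla v,\operatorname{div}M)=(D^2v,M)$ can be computed from (3.8), with all derivatives moved onto $\phi_j$. The resulting formula extends by density to $H^1_0(\Omega_h)$, and hence to $v_h$. Thus the three sums

$$
\sum_j\frac{\omega_j\delta}2\int\big[X_h\phi_j-a_h(\delta\phi_j''+\phi_j')\big]ds,\qquad
\sum_j\frac{\omega_j\delta}2\int\big[Y_h\phi_j-\nu_ja_h\phi_j'\big]ds,
$$

$$
\sum_j\frac{\omega_j\delta}2\int\Big[Z_h\phi_j-a_h\Big(\phi_j'-\frac{\nu_j^2-1}\delta\phi_j\Big)\Big]ds
$$

tend to zero. Taking $\phi$ to vanish near $s=0$ and using (3.1), we obtain

$$
X=Y=-a',\qquad Z=-(a'+2ka). \tag{4.5}
$$

For general $\phi$, the second sum and (4.4) give

$$
\iint Y\phi=\iint a\,\partial_s\phi+\int_\Gamma A_y\,\phi(\cdot,0).
$$

Hence $a(\cdot,0)=A_y$.

**Step 5: the control bounds.** Suppose $u_a$ is finite. Let $\phi\ge0$ vanish near $s=0$, and put $g=\sum_j(\delta/r)\phi_j\sin\nu\theta\ge0$. Then $\|g\|_{L^1}\le C\delta$ and, as in Step 4, $\|g-Q_hg\|\to0$. The discrete constraint gives

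$$
(-\Delta_hv_h,g)\ge-\|u_a\|_\infty\|g\|_{L^1}-\|\Delta_hv_h\|\,\|g-Q_hg\|=o(1).
$$

The left side tends to $-\frac\pi2\iint(X+Z)\phi=\pi\iint(a'+ka)\phi$. So $a'+ka\ge0$. In the same way, $a'+ka\le0$ if $u_b$ is finite. Thus $a'+ka\in U$.

**Step 6: the gradient constraint.** For $s>2\delta$,

$$
\frac{1+\nu}2a_h-\frac\delta2a_h'=\frac1\omega\int_0^\omega\nabla v_h\cdot(\sin\nu\theta\,e_r+\cos\nu\theta\,e_\theta)\,d\theta .
$$

The vector in parentheses has length one. The modulus of the right side is therefore at most $1+\tau_h$, where $\tau_h$ is the angular mean of $|\nabla v_h-Q_h\nabla v_h|$. By (3.3), the norm of $\tau_h$ in $L^2(\Gamma\times(2\delta,S))$ is at most $C\delta h/r_S$. Passing to the limit in distributions gives $|a|\le1$.

Since $S<L$ was arbitrary and (4.3) is finite, $a(x,\cdot)$ is an admissible profile with initial value $A_y(x)$ for almost every $x$. By (4.5), the expression (4.3) equals $\int_\Gamma\mathcal E(a(x,\cdot))$. Lemma 2.1 now gives $y\in\mathcal K_L$ and (4.2). ∎

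**Lemma 4.3.** *Let $y\in V\cap C^2(\bar\Omega)$ satisfy $u_a\le-\Delta y\le u_b$. Let $\lambda:\Gamma\to U$ be continuous, with $\lambda=0$ if $L\in\{0,\infty\}$. Define $a(x,\cdot)$ by (2.6), with $A=A_y(x)$ and $\lambda=\lambda(x)$. Then there are $v_h\in V_h$ that satisfy the discrete control bounds, converge uniformly to $y$, and obey*

$$
\limsup\|Q_h\nabla v_h\|_\infty\le\max\{\|\nabla y\|_\infty,\ \sup|a|\}, \tag{4.6}
$$

$$
\limsup\|D^2_hv_h\|^2\le\|D^2y\|^2_{L^2(\Omega)}+\int_\Gamma\mathcal E(a(x,\cdot)). \tag{4.7}
$$

*Proof.* Extend $y$ to a function in $C^2_c(\mathbb R^2)$, and let $u$ be the pointwise projection of $-\Delta y$ onto $[u_a,u_b]$. In this proof, norms are taken over $\Omega_h$ unless indicated. Write $A_j=A_y(z_j)$ and $\lambda_j=\lambda(z_j)$.

**Step 1: construction.** In the sector at $z_j$, put

$$
\sigma_j=\delta(r/\delta)^{\nu}\sin\nu\theta,\qquad
g_j=\frac\delta2\int_{(r^2+h^2)/\delta^2}^1t^{-1-\varepsilon}\,dt,\qquad \psi_j=\sigma_jg_j .
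$$

The functions $g_j$ and $\psi_j$ are needed only when $0<L<\infty$. Since $\sigma_j$ is harmonic,

$$
-\Delta\psi_j=-\sigma_j\Big(\partial_r^2g_j+\frac{2\nu+1}r\partial_rg_j\Big)
=\delta\sigma_j\Big(\frac{r^2+h^2}{\delta^2}\Big)^{-\varepsilon}\frac{2r^2+2(\nu+1)h^2}{(r^2+h^2)^2}\ \ge0 .
$$

For $\delta/10\le r\le\delta$ we have $|D^i\psi_j|\le C\delta^{2-i}$, $i=0,1,2$.

Choose a smooth $\chi$ with $0\le\chi\le1$, equal to one on $[0,1/10]$ and zero on $[1/5,\infty)$. Put $\chi_j=\chi(r/\delta)$. The functions $f_j=\Delta(\chi_j\psi_j)-\chi_j\Delta\psi_j$ are uniformly bounded and have disjoint supports. Let $p\in H^1_0(\Omega_h)$ solve $-\Delta p=u+\sum_j\lambda_jf_j$, and set

$$
\tilde y=p+\sum_j\lambda_j\chi_j\psi_j .
$$

Then $-\Delta\tilde y=u+\sum_j\lambda_j\chi_j(-\Delta\psi_j)$. Since $\lambda_j\in U$, this lies in $[u_a,u_b]$. The estimates below show that $\tilde y\in W^{2,1}(\Omega_h)$. By (3.4), $v_h=\pi_h\tilde y$ satisfies the discrete control bounds.

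**Step 2: the function $p$.** Let $d$ be the signed distance to $\Gamma$, positive in $\Omega$. On $\partial\Omega_h$ we have $|p-y|\le C\delta^2$. The function $\Delta(p-y)$ is bounded and vanishes where $d\ge\delta$. Comparison with $C\big(2\delta^2-(\delta-d)_+^2\big)$ gives

$$
|p-y|\le C\delta^2\quad\text{in }\Omega_h .
$$

Let $\Omega_h'$ be the complement of the sectors $\Sigma_j(2\delta/3)$ in $\Omega_h$. Its points are at distance at least $\delta/3$ from $\partial\Omega_h$. Where $d\le2\delta$, we use interior estimates on $O(1/\delta)$ balls of radius $c\delta$. Where $d>2\delta$, harmonicity gives $|D^i(p-y)|\le C\delta^2d^{-i}$. Altogether,

$$
\|\nabla(p-y)\|_{L^\infty(\Omega_h')}\le C\delta,\qquad \|D^2(p-y)\|_{L^2(\Omega_h')}\le C\delta^{1/2}. \tag{4.8}
$$

On $\Sigma_j(3\delta/4)$, both $y$ and $A_j\sigma_j$ equal $A_jr\sin\theta+O(\delta^2)$. We may therefore apply Lemma 3.2 to a fixed multiple of $\delta^{-2}(p-A_j\sigma_j)$, in the variable $\rho=r/\delta$. This yields numbers $\tilde A_j=A_j+O(\delta)$ such that, on $\Sigma_j(2\delta/3)$,

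$$
\tilde y=\Psi_j+R_j,\qquad \Psi_j=\tilde A_j\sigma_j+\lambda_j\psi_j,\qquad \|\nabla R_j\|_{L^\infty}+\|D^2R_j\|_{L^2}\le C\delta. \tag{4.9}
$$

Here $-\lambda_j(1-\chi_j)\psi_j$ has been included in $R_j$.

**Step 3: the corner functions.** Write

$$
\Psi_j=r\tilde a_j\sin\nu\theta,\qquad \tilde a_j=(r/\delta)^\varepsilon(\tilde A_j+\lambda_jg_j),\qquad m(r)=\max\{1,(h/r)^{1/4}\}.
$$

For $r\le\delta$ we have $(r/\delta)^\varepsilon\le Cm(r)$. This is clear if $\varepsilon\ge0$. If $\varepsilon<0$, then $L<\infty$ by (H1), and so $(h/\delta)^\varepsilon\le C$.

For $L<\infty$ we also have $|g_j|\le C$ and $|(r\partial_r)^ig_j|\le C\delta$ for $i=1,2,3$. It follows that $|\tilde a_j|\le Cm$ and $|(r\partial_r)^i\tilde a_j|\le C\delta m$. Hence

$$
|\nabla\Psi_j|\le|\tilde a_j|+C\delta m,\qquad |D^2\Psi_j|\le C\delta m/r,\qquad |D^3\Psi_j|\le C\delta m/r^2. \tag{4.10}
$$

Let $L<\infty$. For $h/10\le r\le\delta$,

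$$
\tilde a_j=\tilde A_je^{-k_js}+\lambda_j\frac{\sinh k_js}{k_j}+O(\delta h^2/r^2),
$$

and the remainder keeps its size under two applications of $r\partial_r$. Use (3.1), (3.8), the equality case of (3.9), and the bound $\int(h/r)^2\,ds\le C\delta$ over this range. Uniformly in $j$, we obtain

$$
\int_{\Sigma_j(2\delta/3)\cap\{r>h/10\}}|D^2\Psi_j|^2\le\delta\big(\mathcal E(a(z_j,\cdot))+o(1)\big),\qquad
|\tilde a_j|\le\sup|a|+o(1)+C\delta m(r). \tag{4.11}
$$

For $r<h/10$, the second bound follows by integrating $|r\partial_r\tilde a_j|\le C\delta m$.

If $L=\infty$, then $\Psi_j=\tilde A_j\sigma_j$ and $\varepsilon_j\ge0$. We have $|\tilde a_j|\le|\tilde A_j|$ and $\int_{r<\delta}|D^2\sigma_j|^2=\nu_j^2\alpha_j$. Since $\mathcal E(a(x,\cdot))=\kappa A_y^2$, (4.11) holds again.

The mean of $m$ over any triangle is bounded, and each triangle meets a bounded number of the sectors. Thus (3.4) and (4.8)–(4.11) prove (4.6).

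**Step 4: the energy.** By (4.8)–(4.10),

$$
D^2\tilde y=D^2y+\sum_j\chi_jD^2\Psi_j+F,\qquad\|F\|\le C\delta^{1/2}.
$$

We apply (3.5) with

$$
G_0=D^2y+\sum_jH_j,\qquad H_j=\chi_j\big(1-\chi(r/h)\big)D^2\Psi_j,\qquad G_1=F+\sum_j\chi_j\,\chi(r/h)D^2\Psi_j .
$$

Each summand in $G_1$ has $L^1$ norm at most $C\delta h$ and meets a bounded number of triangles. The last term of (3.5) is therefore $O(\delta^{1/2})$.

By (4.10), $h\|\nabla H_j\|\le C\delta$. The $H_j$ have disjoint supports and $D^2y$ is uniformly continuous, so $\|G_0-Q_hG_0\|\to0$. Finally, $\sum_j\|H_j\|_{L^1}\le C\delta$, which gives

$$
\|G_0\|^2=\|D^2y\|^2_{L^2(\Omega)}+\sum_j\|H_j\|^2+o(1).
$$

Now (4.7) follows from (4.11) by convergence of Riemann sums.

By (3.3), the $v_h$ are uniformly Lipschitz. They agree with $\tilde y=y+O(\delta)$ at the nodes, so they converge uniformly to $y$. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.3 to $\hat y$ with $\lambda=0$. By (H2), this gives $\hat v_h\in\mathcal K_h$ for small $h$, with bounded energy and $|Q_h\nabla\hat v_h|\le1-c$.

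Let $y\in\mathcal K_L\cap C^2(\bar\Omega)$. Apply Lemma 4.3 to $y$, with the optimal $\lambda$ of Lemma 2.1. We obtain $v_h$ with $|Q_h\nabla v_h|\le1+o(1)$ and, by (2.8), $\limsup J_h(v_h)\le J_L(y)$.

For fixed $t\in(0,1)$ and small $h$, the function $(1-t)v_h+t\hat v_h$ lies in $\mathcal K_h$. Use the convexity of $J_h$ and let $t\to0$. Together with Lemma 2.2, this gives

$$
\limsup J_h(y_h)\le\inf_{\mathcal K_L}J_L. \tag{4.12}
$$

By Lemma 4.2, every subsequence of $(y_h)$ has a further subsequence that converges to some $y\in\mathcal K_L$. Let $B_h=\bigcup_j\Sigma_j(\delta/3)$. Since $|B_h|\to0$, the fields $1_{\Omega_h\setminus B_h}D^2_hy_h$ converge weakly to $D^2y$. Hence

$$
\liminf\|D^2_hy_h\|^2_{L^2(\Omega_h\setminus B_h)}\ge\|D^2y\|^2. \tag{4.13}
$$

Adding (4.2) and using (2.8), we get $\liminf J_h(y_h)\ge J_L(y)$. By (4.12), $y$ minimizes $J_L$. The minimizer is unique by strict convexity, so the whole sequence converges and $J_h(y_h)\to J_L(y_L)$.

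The sum of the two lower bounds is attained in the limit. Therefore the norms in (4.13) converge to $\|D^2y_L\|$, and $1_{\Omega_h\setminus B_h}D^2_hy_h$ converges strongly. This gives the local strong convergence. ∎

On convex domains and for $L=0$, the missing curvature term can be restored from the angles of the polygon. Let $\ell_j(v_h)$ be the mean of $\partial_nv_h$ over the side $[z_j,z_{j+1}]$.

**Corollary 4.4.** *Let $\Omega$ be convex, and assume (H2) and (H3) with $L=0$. Let $\tilde y_h$ minimize*

$$
J_h(v_h)+\frac\beta2\sum_j\alpha_j\,\ell_j(v_h)^2
$$

*over $\mathcal K_h$. Then $\tilde y_h\to y^*$ uniformly and $\|D^2_h\tilde y_h-D^2y^*\|\to0$.*

*Proof.* The added term is convex, since $\alpha_j\ge0$. Along the sequences of Lemma 4.2, the bounded step functions with values $\ell_j(v_h)$ converge weakly to $\partial_ny$ by (4.1). Hence $\liminf\sum_j\alpha_j\ell_j(v_h)^2\ge\int_\Gamma\kappa A_y^2$.

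For the sequences of Lemma 4.3, $\pi_h$ preserves $\ell_j$, and $-\partial_n\sigma_j=\nu_j(r/\delta)^{\varepsilon_j}$ on both sides at $z_j$. By (4.9), $\ell_j(v_h)=-A_j+o(1)$ uniformly in $j$. So the sum converges to $\int_\Gamma\kappa A_y^2$.

The proof of Theorem 4.1 now applies with the limit functional $J_0(y)+\frac\beta2\int_\Gamma\kappa A_y^2=J(y)$. Both lower bounds are again attained. In particular $\|D^2_h\tilde y_h\|\to\|D^2y^*\|$, which gives strong convergence. ∎

## 5. Examples

The following examples are analytical. Let $\varphi>0$ be the first Dirichlet eigenfunction of $-\Delta$ on $\Omega$, with eigenvalue $\mu$. By Hopf's lemma, $A_\varphi>0$ on $\Gamma$. In the first two examples, $u_a<0<u_b$ are constant or absent, and

$$
y_d=t(1+\beta\mu^2)\varphi .
$$

We take $t>0$ so small that $t\varphi$ satisfies all constraints in (1.2) strictly. Then (H2) holds and $y^*=t\varphi$.

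**Example 5.1 (convex domains).** Let $\Omega$ be convex. Consider any sequence of polygons and meshes as in (H3), without assuming that $\delta\log(1/h)$ converges. Then:

1. $y_h\to y^*$ in $L^2(\Omega)$ if and only if $\delta\log(1/h)\to\infty$.
2. The error $y^*-y_h$ in the norm $(\beta\|D^2_h\cdot\|^2+\|\cdot\|^2)^{1/2}$ over $\Omega_h$ stays bounded away from zero.
3. $\liminf|\log h|^2\,\|y^*-y_h\|_{L^\infty(\Omega)}>0$.

To prove these statements, pass to a subsequence along which $L$ exists. If $L<\infty$, then (2.4) shows that $\int_\Gamma\Phi(x,A_{\tau y^*})=-c\tau^2$ for $\tau$ near $1$, with $c>0$. Since $J(\tau y^*)$ is stationary at $\tau=1$, the state $y^*$ does not minimize $J_L$. Thus $y_L\ne y^*$.

If $L=\infty$, then $y_L=y^*$. The convergence of the energies, the weak convergence of the Hessians and (2.1) give

$$
\|D^2_hy_h-D^2y^*\|^2_{L^2(\Omega_h)}\to\int_\Gamma\kappa A_{y^*}^2>0 .
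$$

This proves the first two statements.

For the third, note that $y_h=0$ on $\partial\Omega_h$, while $y^*\ge c\delta^2$ at the midpoint of a side near a point of maximal curvature. If the third statement failed along a subsequence, we would have $\delta|\log h|\to0$ and $y_h\to y^*$. This contradicts the first.

Consequently, the algebraic energy error estimate of [16, Theorem 4.1] cannot hold when the boundary is approximated as in (H3).

**Example 5.2 (inactive bounds change the limit).** Let $\Omega$ be any smooth domain, and let $0<L<\infty$. Put $c_1=q$ and $c_2=4q/(3+q)$. For $i=1,2$, let $w_i\in V$ solve

$$
\beta(\Delta w_i,\Delta v)-\beta\int_\Gamma c_i\kappa\,\partial_nw_i\,\partial_nv+(w_i,v)=(1+\beta\mu^2)(\varphi,v)\qquad\forall v\in V. \tag{5.1}
$$

The form is coercive by (2.1), because $(1-c_i)\kappa\ge0$. The natural boundary condition is $\Delta w_i=c_i\kappa\,\partial_nw_i$. Applying Dirichlet regularity alternately to $\Delta w_i$ and $w_i$ shows that $w_i$ is smooth. Decrease $t$ so that $tw_1$ and $tw_2$ satisfy all constraints of $\mathcal K_L$ strictly, and so that (2.4) applies to their slopes.

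With two control bounds, $J_L$ coincides on $\mathcal K_L$ with the quadratic functional minimized by $tw_1$. Without control bounds, $J_L$ dominates the quadratic functional minimized by $tw_2$, with equality at $tw_2$. Theorem 4.1 therefore gives

$$
y_h\to tw_1\quad\text{with two control bounds},\qquad\quad y_h\to tw_2\quad\text{without control bounds}.
$$

The functions $\varphi$, $w_1$, $w_2$ are pairwise different. Indeed, $\varphi$ solves (5.1) with coefficient $0$, and the coefficients $0,c_1,c_2$ are pairwise different wherever $\kappa\ne0$. If two of the solutions were equal to the same function $w$, subtracting their equations would give $\kappa\,\partial_nw=0$. Then $w=\varphi$, which contradicts $A_\varphi>0$ and $\kappa\not\equiv0$.

Thus the control bounds are inactive at the exact solution and at both limits, and yet they decide which limit occurs. Widening them by any finite amount leaves the limit $tw_1$ unchanged.

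**Example 5.3 (a domain with a hole).** Let $\Omega=\{1<|x|<2\}$, $L=\frac\pi2\log2$ and $u_a\le0\le u_b$, and let $y_d\in L^2(\Omega)$ be arbitrary. On the inner circle, $\kappa=-1$ and $q=2$.

With two control bounds, the limit satisfies $|\partial_ny_L|\le1/\sqrt2$ on this circle, although (1.2) allows slopes up to $1$. Without control bounds there is no additional constraint, and (2.2) gives

$$
\Phi(x,A)=\frac85A^2+5\Big(\frac{4\sqrt2}5|A|-1\Big)_+^2 .
$$

The second term is produced by the gradient constraint inside the vertex layers. It acts for $|A|>5/(4\sqrt2)\approx0.88$, before the slope of the limit reaches $1$.
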